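# THE MINIMAX COST OF FINDING PREFERENCE CYCLES: NEAR-TIES AND THE VALUE OF ADAPTIVITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive targeting finds preference cycles faster than uniform sampling in experiments. We ask how large this advantage can be in the minimax sense. Suppose every ranking of $n$ systems violates at least $\kappa n^2$ preferences of margin at least $d$, and at most $\eta n^2$ ordered pairs are near-ties, with margin below $d$. For majority cycles with $d\le1/4$, small $\kappa$ and $n\ge1/\kappa$, the minimax number of noisy comparisons needed for a valid report is

$$d^{-2}\big(\kappa^{-1}+\eta^2\kappa^{-2}\big),$$

up to a factor $\kappa^{-\delta}$ for any fixed $\delta>0$. Designs fixed in advance cost $d^{-2}\kappa^{-2}$, to the same precision, once $\eta$ exceeds a constant multiple of $\kappa$ that depends on $\delta$. In that range, adaptivity saves a factor of $1/(\kappa+\eta^2)$. One anytime-valid procedure attains the adaptive rate up to polylogarithmic factors without knowing $d$, $\kappa$ or $\eta$. The near-ties may be arranged arbitrarily. The lower bounds also apply to tests that only assert that a cycle exists.

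## 1 INTRODUCTION

A leaderboard presumes that pairwise preferences fit one order. A cycle of statistically supported preferences refutes that presumption and names the systems responsible. Each comparison costs a judgment, so an evaluator needs to know how many judgments a cycle requires and whether they must be chosen sequentially.

Anonymous (2027) formulates this search with control of false reports at all times. In that paper's experiments, adaptive targeting lowers first-report cost by 15%–88% relative to a rule that samples unresolved pairs uniformly after pruning. Its cost bounds concern a fixed priority order or a prescribed candidate family. They leave open what the best search costs, and which feature of a population makes targeting valuable.

We answer both questions for populations that are far from every ranking. The deciding feature is the fraction $\eta$ of near-ties. Table 1 gives the rates. Adaptive search is unaffected by near-ties until their fraction reaches the square root of the distance $\kappa$ from rankability. Beyond that point its cost grows quadratically in $\eta$, and it meets the cost of a fixed design when $\eta$ is constant.

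Table 1: Minimax labels to a first majority cycle, up to a factor $\kappa^{-\delta}$, under the conditions of Theorem 3.1.

| Near-tie fraction | Adaptive | Fixed design | Saving |
|---|---|---|---|
| $C_\delta\kappa\le\eta\le\sqrt\kappa$ | $d^{-2}\kappa^{-1}$ | $d^{-2}\kappa^{-2}$ | $\kappa^{-1}$ |
| $\sqrt\kappa\le\eta\le1$ | $d^{-2}\eta^2\kappa^{-2}$ | $d^{-2}\kappa^{-2}$ | $\eta^{-2}$ |

Our procedure splits the population at a pivot, as quicksort does, but sends systems tied with the pivot to both sides. A cycle then either stays on one side or contains a path through the tied systems that the pivot closes into a cycle. Such paths can be found cheaply, and the duplication remains bounded throughout the recursion.

The lower bounds use different constructions for the two kinds of design. Against fixed designs, small groups carry cycles whose existence depends on the parity of several switches. Against adaptive policies, one group carries cycles hidden by repeated layers of dead ends.

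Section 2 reviews earlier work, and Section 3 states the minimax theorem. Section 4 develops the procedure, and Section 5 explains the lower bounds. Complete proofs are in the appendices.

## 2 RELATED WORK

**Sequential transitivity testing.** Haddenhorst et al. (2021) test weak stochastic transitivity when every pair has a known minimum gap. Their worst-case cost is quadratic in $n$, up to logarithms, because one pair can decide the answer. Anonymous (2027) treats cycle discovery without a gap input, and suggests reaching longer cycles by joining supported paths. Our local searches are of this kind. We adopt that paper's validity requirement and obtain costs that do not depend on $n$.

**Tournaments and acyclicity.** Ergün et al. (2000) spot-check total orders, and Ailon et al. (2008) analyze quicksort on tournaments. Chudnovsky et al. (2008) show that an oriented graph with no directed triangle can be made acyclic by deleting at most one arc per nonadjacent pair. This is a structural counterpart of the ratio $\eta/\kappa$ in our rate. The closest algorithm is that of Bender & Ron (2002), which uses $\widetilde O(\kappa^{-2})$ nonadaptive exact queries on any digraph $\kappa$-far from acyclic. We use it at the leaves of our recursion. Our bound improves on it polynomially whenever $\eta$ is polynomially small in $\kappa$.

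**Lower bounds.** For bounded-degree digraphs with out-neighbor queries, Chen et al. (2022) bound the cost of finding a cycle, and Czumaj et al. (2026) prove a nearly linear testing lower bound using a hierarchy of masking regions. Comparisons reveal losses as well as wins, so those results do not apply here. Our construction draws on hidden induced matchings (Fischer et al., 2002) and recursive permutation hiding in streaming lower bounds (Chen et al., 2021; Assadi & Sundaresan, 2023). Its analysis borrows chain completion (Holenstein et al., 2011) and pointwise comparison of transcript probabilities (Patarin, 2008) from cryptography. We prove every statement that we need from these methods.

Our contribution is the joint dependence on noise, distance and near-ties, for both adaptive and fixed designs.

## 3 THE DISCOVERY TASK AND ITS MINIMAX COST

An environment $p$ gives win probabilities $p_{ij}=1-p_{ji}$ for $n$ systems. A *label* is one independent Bernoulli comparison of a chosen pair. Fix a threshold $\theta_0\in[1/2,1)$. A directed cycle, of any length, is *positive* if $p_{ij}>\theta_0$ on each of its arcs. Majority cycles correspond to $\theta_0=1/2$. A procedure is *valid at level* $\alpha\in(0,1/2)$ if

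$$\sup_p\ \mathbb P_p\{\text{it ever reports a cycle that is not positive}\}\le\alpha. \tag{1}$$

At resolution $d>0$, let $D_d$ contain the arc $i\to j$ when $p_{ij}\ge\theta_0+d$. Two distinct systems are a *near-tie* if neither arc is present. Write $\operatorname{fas}(D)$ for the least number of arcs whose deletion makes $D$ acyclic. This is also the least number of arcs violated by a ranking. Define

$$\kappa_d=\frac{\operatorname{fas}(D_d)}{n^2},\qquad \eta_d=\frac{\#\{\text{ordered near-ties}\}}{n^2},\qquad \Gamma(d,\kappa,\eta)=\frac1{d^2}\Big(\frac1\kappa+\frac{\eta^2}{\kappa^2}\Big).$$

Consider procedures that are valid at level $1/10$. Let $T_{\rm ad}$ be the least label budget with which one of them reports a positive cycle, with probability at least $2/3$, in every environment with $\kappa_d\ge\kappa$ and $\eta_d\le\eta$. Define $T_{\rm fix}$ in the same way for *fixed designs*. These choose the number of labels on each pair, possibly at random, before seeing any label.

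**Theorem 3.1 (Minimax discovery cost).** *Let $\theta_0=1/2$. There is an absolute constant $C$, and for each $\delta\in(0,1)$ there are positive constants $c_\delta,C_\delta,\kappa_\delta$, such that the following holds. If $0<\kappa\le\kappa_\delta$, $0\le\eta\le1$, $0<d\le1/4$ and $n\ge1/\kappa$, then*

$$c_\delta\,\kappa^\delta\,\Gamma(d,\kappa,\eta)\ \le\ T_{\rm ad}\ \le\ C\,\Gamma(d,\kappa,\eta)\log^C(1/\kappa). \tag{2}$$

*If also $\eta\ge C_\delta\kappa$, then*

$$\frac{c_\delta\,\kappa^\delta}{d^2\kappa^2}\ \le\ T_{\rm fix}\ \le\ \frac{C\log^C(1/\kappa)}{d^2\kappa^2}. \tag{3}$$

The lower-bound proofs use (1) only in environments with no positive cycle. They therefore also cover tests that reject rankability without exhibiting a cycle.

## 4 TARGETING CYCLES THROUGH OVERLAPPING SPLITS

We first work with exact queries to an oriented graph $D$. A query to a pair returns its arc or declares a tie. Each system counts as tied with itself.

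For sets of systems, put $\nu(S)=|S|/n$, and let $e(A,B)$ be the number of arcs from $A$ to $B$ divided by $n^2$. The notation $\widetilde O$ hides powers of $\log(2/\kappa)$.

### 4.1 Splitting at a pivot

A pivot $v\in S$ partitions $S$ into the set $I$ of systems that beat $v$, the set $O$ of systems that $v$ beats, and the tied set $N$. The children of $S$ are $I\cup N$ and $O\cup N$. A cycle contained in neither child must travel from $O$ to $I$. The cost of blocking all such travel is

$$c_S=\min_{O\subseteq A\subseteq O\cup N}e(A,S\setminus A).$$

At a leaf, set $c_S=\operatorname{fas}(D[S])/n^2$. Deleting a minimizing cut at each internal node, and a minimum feedback set at each leaf, destroys every cycle. Any such tree therefore satisfies

$$\sum_S c_S\ \ge\ \operatorname{fas}(D)/n^2. \tag{4}$$

Nodes are never listed. Membership in a node is decided by comparison with the pivots of its ancestors, and uniform members are drawn by rejection sampling.

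### 4.2 Local searches

Each node receives a weight $w_S$, specified in Algorithm 1. A *local search* at $S$ takes a guess $f$ for $c_S$.

At a leaf, it draws $\lceil Hw_S/f\rceil+1$ members and queries all their pairs. Here $H$ is the logarithmic parameter in Algorithm 1.

At an internal node, it grows a set $A$ of systems reachable from the pivot, starting with $A=O$. It draws $T=\lceil8w_S/f\rceil$ members in turn. A draw that lies in the current $A$ becomes a *landmark*, and its out-neighbors in $N$ join $A$. The set $A$ is implicit: membership costs one query for a system outside $N$, and at most $T+1$ queries for a system in $N$. The search then draws $\lceil8\hat\nu(S)^2/f\rceil$ uniform pairs $(u,u')\in S^2$ and checks whether $u\in A$, $u'\in I$ and $u\to u'$. Such a pair gives a closed walk $v\to\cdots\to u\to u'\to v$ of queried arcs, and hence a cycle.

**Algorithm 1** Overlapping splits with local searches

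**Require:** distance $\kappa$, tie fraction $\eta$, and a large absolute constant $C_0$.

1. Replace $\kappa$ by $\max\{\kappa,n^{-2}\}$. Set $\zeta=\min\{1,\eta+\sqrt\kappa\}$ and $H=\lceil C_0\log(2/\kappa)\rceil$.
2. To estimate the size of a set $A$, find its frequency among $\lceil C_0H/\zeta\rceil$ fresh uniform systems. Put $\hat\nu(A)=\frac32(\text{frequency}+\zeta)$.
3. Process nodes breadth-first, starting from the whole population.
   - If $\hat\nu(S)\le1000H\zeta$, make $S$ a leaf.
   - Otherwise draw $H$ pivots from $S$. Call a pivot *admissible* if $\hat\nu(I),\hat\nu(O)\ge\hat\nu(S)/40$ and $\hat\nu(N)\le\hat\nu(S)/H$.
   - Split at the admissible pivot with least $\hat\nu(N)$. If there is none, make $S$ a leaf.
4. Set $w_S=\hat\nu(S)\hat\nu(N)$ at internal nodes and $w_S=\hat\nu(S)^2$ at leaves. Put $W=\sum_Sw_S$.
5. For each node $S$ and each integer power of two $f\in[\kappa w_S/(4W),\,\hat\nu(S)^2]$, run an independent Poisson$(32f/\kappa)$ number of local searches.
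6. Return a cycle of queried arcs if there is one.

**Theorem 4.1 (Discovery with exact queries).** *Suppose $D$ has $\operatorname{fas}(D)\ge\kappa n^2>0$ and at most $\eta n^2$ ordered tied pairs of distinct systems. Algorithm 1, stopped at a cap of $\widetilde O(\kappa^{-1}+\eta^2\kappa^{-2})$ queries, returns a cycle with probability at least $3/4$.*

*Proof sketch.* A tied pair is duplicated only when both its members are tied with the pivot. This keeps $W$ within logarithmic factors of $\zeta$. By (4), nodes with $c_S\ge\kappa w_S/(2W)$ carry distance at least $\kappa/2$. A local search costs $\widetilde O(\nu(S)/f+w_S^2/f^2)$, and it is run at a rate proportional to $f/\kappa$. Summing gives $\widetilde O(\kappa^{-1}+W^2\kappa^{-2})$. Appendix A has the details. □

### 4.3 Anytime-valid reporting

Replacing exact queries by statistical tests, and doubling over the unknown parameters, gives a guarantee at every threshold and population size.

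**Theorem 4.2 (Discovery without parameter inputs).** *There are an absolute constant $C$ and a procedure, given only $n$, $\theta_0$ and $\alpha$, that satisfies* (1) *and has the following property. For every environment and every $d$ with $\kappa_d>0$, with probability at least $1-\alpha$ it reports a positive cycle within $C\,\Gamma\log^C(\Gamma/\alpha)$ labels, where $\Gamma=\Gamma(d,\kappa_d,\eta_d)$.*

A finer resolution makes each pair more expensive, but it removes near-ties and exposes more violations. The procedure attains the bound at whichever resolution is most favorable.

## 5 NECESSARY EVIDENCE COSTS

Throughout this section, $\theta_0=1/2$.

### 5.1 Fixed designs

Divide the population at random into order $1/\kappa$ groups, and rank the groups linearly. Inside each group, two tracks pass through $k$ switches. A cycle exists exactly when an even number of switches cross the tracks. Information about this parity requires comparisons at all $k$ switches of the same group. A fixed design does not know the groups, so it needs order $d^{-2}\kappa^{-2+1/k}$ labels to obtain that information. Appendix B gives the proof.

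### 5.2 Adaptive policies

An adaptive policy can locate a group and follow its tracks. To defeat it, we make following a path expensive in both directions.

A *frame* of size $M$ is a known digraph on $X\sqcup Y$, with $|X|=|Y|=M$, whose arcs all go from $Y$ to $X$. A *wiring* is a hidden bijection $\pi:X\to Y$, which adds the *wires* $x\to\pi(x)$. A *trace query* names a vertex and returns the other end of its wire.

**Theorem 5.1 (Hidden wirings).** *For every $\delta\in(0,1)$ there are constants $C_1$ and $R$ with the following property. For each sufficiently large multiple $m$ of $R$, there are a frame of size $M\in[m,C_1m^{1+\delta}]$ and two distributions on its wirings. The first always gives an acyclic digraph. The second always gives $m/2$ vertex-disjoint cycles. For every algorithm making at most $m^{1-\delta}$ trace queries, the two output laws differ by $O(m^{-\delta})$ in total variation.*

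*Proof sketch.* Replace each wire by a route through a constant number of gadgets. In each gadget, a hidden coordinate determines which exit continues the route. This multiplies the frame size by a constant depending only on $\delta$. Increasing the gadget dimension multiplies the cost of following a route by as large a constant as we wish. Iterating the replacement proves the theorem (Appendix C). □

We embed this frame in a group of about $\sqrt\eta\,n$ systems, which creates at most $\eta n^2$ near-ties. The required distance permits $M$ to be nearly $\eta/\kappa$. Appendix D shows that $B$ noisy labels can be simulated with $O(d^2B/M)$ trace queries, provided $d^2B$ is much smaller than $M^2$. This yields the term $d^{-2}\eta^2\kappa^{-2}$ in (2).

## 6 DISCUSSION

Near-ties determine how well a few pivots can localize a search. When they are rare, targeting reduces the dependence on distance from quadratic to linear. When a constant fraction of pairs may be near-ties, no policy improves the worst-case exponent of a fixed design.

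Several questions remain. The upper and lower bounds differ by a factor $\kappa^{-\delta}$ and logarithms, and the constants are not optimized. We have not determined the fixed-design cost for $\eta<C_\delta\kappa$, or matching lower bounds for $\theta_0>1/2$. The results concern first discovery. They do not analyze the particular score rule or priority auditing of Anonymous (2027), and it would be useful to know whether either attains (2).

---

Appendix A proves the upper bounds. Appendix B treats fixed designs, and Appendices C–D treat adaptive policies.

## A COST AND VALIDITY OF THE SEARCH

The replacement of $\kappa$ in step 1 preserves the hypothesis, because $\operatorname{fas}(D)$ is a positive integer. It can only lower the claimed cost. We may thus assume $1/n\le\sqrt\kappa\le\zeta$.

Let $t(S)$ be the number of ordered tied pairs in $S$, including the diagonal, divided by $n^2$. The whole population has $t\le\zeta$. Define

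$$\tau(S)=t(S)/\nu(S),\qquad \Phi(S)=t(S)+\zeta\nu(S).$$

Thus $\tau(S)$ is the mean of $\nu(N)$ for a uniform pivot in $S$.

### A.1 The tree

**Lemma A.1 (Bounded overlap).** *With probability at least $0.9$, the tree has at most $6H/\zeta$ nodes and depth at most $H/1000$, every node has $\nu(S)\ge\zeta$, every estimate satisfies*

$$\nu(A)+\zeta\le\hat\nu(A)\le2\{\nu(A)+\zeta\}, \tag{5}$$

*and $\sum_S\nu(S)\le6H$ and $W=O(H^2\zeta)$.*

*Proof.* By a Chernoff bound, each estimate violates (5) with conditional probability at most $2e^{-H}$.

Call $S$ *sparse* if $\tau(S)\le\nu(S)/(100H)$. Call a pivot *good* if $\nu(I),\nu(O)\ge\nu(S)/10$ and $\nu(N)\le8\tau(S)$. In a sparse node, let $B$ be the set of pivots with $\nu(O)<\nu(S)/10$. Then

$$\nu(B)^2=2e(B,B)+t(B)\le\nu(B)\nu(S)/5+\nu(S)^2/100,$$

so $\nu(B)\le\nu(S)/4$. The same bound holds with $I$ in place of $O$. Markov's inequality excludes at most a further eighth of the pivots. Hence $H$ draws miss the good pivots with probability at most $(5/8)^H$.

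Suppose for now that (5) always holds, and that every sparse node that draws pivots draws a good one. A node that draws pivots has $\hat\nu(S)>1000H\zeta$, so $\nu(S)\le\hat\nu(S)\le3\nu(S)$. An admissible pivot has $\nu(I),\nu(O)\ge\hat\nu(S)/80-\zeta\ge\hat\nu(S)/100$. Each child therefore has measure between $\zeta$ and $0.99\nu(S)$. For large $C_0$, the depth is at most $H/1000$.

In a sparse node, a good pivot has $\hat\nu(I),\hat\nu(O)\ge\hat\nu(S)/30$ and

$$\hat\nu(N)\le16\tau(S)+2\zeta\le\hat\nu(S)/H.$$

It is thus admissible, and the chosen pivot obeys the same bound on $\hat\nu(N)$. In an internal node that is not sparse, $\hat\nu(N)\le3\nu(S)/H\le300\tau(S)$. Every leaf either has $\nu(S)\le1000H\zeta$ or is not sparse. Consequently,

$$\nu(S)\hat\nu(N)\le300\,\Phi(S)\ \text{ at internal nodes},\qquad \nu(S)^2\le1000H\,\Phi(S)\ \text{ at leaves}. \tag{6}$$

The children $S',S''$ of $S$ intersect in $N$. By (5), admissibility and (6),

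$$\Phi(S')+\Phi(S'')-\Phi(S)\le\nu(N)^2+\zeta\nu(N)\le\hat\nu(N)^2\le\frac{3\nu(S)\hat\nu(N)}H\le\frac{900}H\Phi(S).$$

The root has $\Phi\le2\zeta$, so each level has total potential at most $2e^{0.9}\zeta\le6\zeta$. Thus $\sum_S\Phi(S)\le6H\zeta$. This gives $\sum_S\nu(S)\le6H$ and the bound on the number of nodes. Since $\hat\nu(S)\le4\nu(S)$ at every node, (6) also gives $W=O(H^2\zeta)$.

These bounds hold for the partial tree until the first failed estimate or missed good pivot. A union bound over the first $6H/\zeta$ nodes bounds the probability of any such failure by $0.1$, for large $C_0$. □

### A.2 The local searches

**Lemma A.2 (One local search).** *Fix a tree as in Lemma A.1 and a pair $(S,f)$ from step 5. The local search has expected cost $\widetilde O(\nu(S)/f+w_S^2/f^2)$. If $f\le c_S$, it finds a cycle with probability at least $1/2$.*

*Proof.* Drawing a member of $S$ costs at most $H/\nu(S)$ queries in expectation. Also $f\le16\nu(S)^2$ and $w_S\le16\nu(S)^2$. Either search draws $\widetilde O(\nu(S)^2/f)$ members, at cost $\widetilde O(\nu(S)/f)$.

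*Internal nodes.* Selecting the landmarks takes $O(T^2)$ further queries. Among the final pairs, the expected number with $u\in N$ is $O(w_S/f)$. Each of these takes $O(T)$ queries, and every other pair takes $O(1)$. This proves the cost bound.

Let $A_i$ be the set $A$ after $i$ draws. Given the past, the next draw increases its measure by $e(A_i,N\setminus A_i)/\nu(S)$ in expectation. The total increase is at most $\nu(N)$, so

$$\mathbb E\min_{i<T}e(A_i,N\setminus A_i)\le\nu(S)\nu(N)/T\le f/8.$$

With probability at least $3/4$, some $i$ has $e(A_i,N\setminus A_i)\le f/2$. If $f\le c_S$, the definition of $c_S$ then gives $e(A_T,I)\ge e(A_i,I)\ge f/2$. The final pairs all miss these arcs with probability at most $e^{-4}$.

*Leaves.* Querying all pairs takes $\widetilde O(w_S^2/f^2)$ queries. If $f\le c_S$, there is a nonempty $U\subseteq S$ in which every member has out-neighbors in $U$ of measure at least $f/\nu(S)$. Otherwise we could remove members one at a time, delete their remaining outgoing arcs, and obtain $c_S<f$.

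The sample misses $U$ with probability at most $e^{-H}$. A given draw in $U$ has no sampled out-neighbor in $U$ with probability at most $e^{-H}$. There are $O(H^3/\kappa)$ draws, because $w_S/f\le4W/\kappa$. With probability at least $1/2$, the sampled part of $U$ is therefore nonempty and has no sink, so it contains a cycle. This is the argument of Bender & Ron (2002). □

*Proof of Theorem 4.1.* Work on the event of Lemma A.1. Nodes with $c_S<\kappa w_S/(2W)$ contribute at most $\kappa/2$ to (4). Every other node has a guess $f\in(c_S/2,c_S]$ in step 5. The number of successful searches thus dominates a Poisson variable with mean

$$\sum_{S:\,c_S\ge\kappa w_S/(2W)}\frac{32}{\kappa}\cdot\frac{c_S}2\cdot\frac12\ \ge\ 4.$$

Building the tree costs $\widetilde O(1/\zeta)$ per node in expectation, and so $\widetilde O(\zeta^{-2})\le\widetilde O(1/\kappa)$ in all. Since $w_S\ge\zeta^2\ge\kappa$, each node has $O(H)$ guesses. Using $w_S/f\le4W/\kappa$, the searches have expected total cost

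$$\sum_{S,f}\frac f\kappa\,\widetilde O\Big(\frac{\nu(S)}f+\frac{w_S^2}{f^2}\Big)\le\widetilde O\Big(\frac{\sum_S\nu(S)}\kappa+\frac{W^2}{\kappa^2}\Big)=\widetilde O\Big(\frac1\kappa+\frac{\eta^2}{\kappa^2}\Big).$$

Set the cap at ten times the combined bound. The failure probability is at most $0.1+e^{-4}+0.1<1/4$. □

### A.3 Noisy labels and unknown parameters

Consider one run with cap $q$, resolution $d$ and error allowance $\beta$. When a pair is first queried, draw $\lceil2d^{-2}\log(2q/\beta)\rceil$ fresh labels. Return $i\to j$ if the frequency of $i$ beating $j$ is at least $\theta_0+d/2$, and return a tie if neither direction qualifies. Reuse this answer for the rest of the run.

Call a pair *inaccurate* if its frequency differs from its probability by at least $d/2$. By Hoeffding's inequality, the run queries an inaccurate pair with probability at most $\beta$. Outside this event every returned arc is positive, in any environment.

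To analyze success, draw the labels of all pairs in advance. Let $D$ follow the test on accurate pairs and follow $D_d$ on inaccurate ones. Then $D\supseteq D_d$, so $D$ has distance at least $\kappa_d$ and tie fraction at most $\eta_d$. It is independent of the search's own randomness. The noisy run agrees with the exact run on $D$ unless it queries an inaccurate pair. If $\kappa\le\kappa_d$ and $\eta\ge\eta_d$, it therefore reports a positive cycle with probability at least $3/4-\beta$.

Taking $\beta=1/20$ proves the upper bound in (2). For (3), test all pairs among $\lceil H/\kappa\rceil+1$ uniform systems. This design is fixed, and the leaf argument in Lemma A.2 bounds its exact-query failure probability by $(H/\kappa+3)e^{-H}\le1/4$.

*Proof of Theorem 4.2.* At stage $k=1,2,\ldots$, take every triple $(d',\kappa',\eta')$ of powers of two in $[2^{-k},1]$ with $\Gamma(d',\kappa',\eta')\le2^k$. For each triple, perform $r=\lceil\log_2(1/\alpha)\rceil$ independent runs with $\beta=\alpha2^{-k-1}/\{r(k+1)^3\}$. The allowances sum to less than $\alpha$, which proves (1). Stage $k$ costs $2^k$ times a polynomial in $k$ and $\log(1/\alpha)$.

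Given $d$ with $\kappa_d>0$, round $d$ and $\kappa_d$ down to powers of two $d'$ and $\kappa'$. Round $\max\{\eta_d,\kappa'\}$ up to a power of two $\eta'$. Since $D_{d'}\supseteq D_d$, each run with this triple succeeds with probability at least $1/2$. Its value $\Gamma'=\Gamma(d',\kappa',\eta')$ is $O(\Gamma)$, and all three entries are at least $1/\Gamma'$. It therefore appears at stage $\lceil\log_2\Gamma'\rceil$, where all $r$ runs fail with probability at most $\alpha$. □

## B THE LOWER BOUND FOR FIXED DESIGNS

In all lower bounds, an arc has win probability $1/2+d$ and every other pair has probability $1/2$. We use the following count repeatedly.

**Lemma B.1 (Cycles of classes).** *If disjoint classes, each of size at least $b$, are joined completely along a directed cycle, then at least $b^2$ of these arcs must be deleted to destroy all cycles.*

*Proof.* Choose one uniform member from each class. They form a cycle, which contains any given arc with probability at most $b^{-2}$. □

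*Proof of the lower bound in* (3). Let $k=\max\{2,\lceil1/\delta\rceil\}$ and $G=\lfloor1/(128k^2\kappa)\rfloor$. For small $\kappa$ we have $G\ge1/(256k^2\kappa)$.

Each system independently chooses a uniform group in $[G]$ and a uniform type $(i,a)\in[2k]\times\{0,1\}$. Call $i$ its column. Earlier groups beat later groups. Group $g$ has bits $b_{g,1},\ldots,b_{g,k}$, and its arcs join types as follows:

$$(2j-1,a)\to(2j,a\oplus b_{g,j}),\qquad (2j,a)\to(2j+1,a)\ \ (j<k),\qquad (2k,0)\to(1,0).$$

Under the *even* law, the groups receive independent uniform bit strings of even parity. Under the *odd* law, they receive strings of odd parity. Odd parity makes the type graph a path, so the environment is acyclic. Even parity gives a cycle of length $2k$.

Each class has mean size $n/(4kG)\ge32k$. A group contains a class below half this mean with probability at most $4ke^{-4k}<0.003$. With probability at least $0.99$, at least half the groups contain no such class. Under the even law, Lemma B.1 then gives

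$$\operatorname{fas}\ge\frac G2\Big(\frac n{8kG}\Big)^2\ge\kappa n^2.$$

The expected number of ordered near-ties is at most $n^2/G$. With $C_\delta=25600k^2$, their number is at most $\eta n^2$ with probability at least $0.99$. A successful valid procedure must therefore distinguish the two laws with advantage at least $0.98\cdot\frac23-\frac1{10}>\frac12$.

Fix a design with $B$ labels, and condition on the groups and types. Let $N_{g,j}$ count its labels between columns $2j-1$ and $2j$ of group $g$. Let $P_0$ and $P_1$ be their joint laws for the two values of $b_{g,j}$. Put

$$Q_{g,j}=\frac{P_0+P_1}2,\qquad \beta_{g,j}=\frac{P_0-P_1}{P_0+P_1}.$$

Since $d\le1/4$,

$$\mathbb E_{Q_{g,j}}\beta_{g,j}^2\le\sum\big(\sqrt{P_0}-\sqrt{P_1}\big)^2\le\operatorname{KL}(P_0\|P_1)\le6d^2N_{g,j}.$$

Averaging over strings of one parity, the switch labels of group $g$ have density $1\pm\prod_j\beta_{g,j}$ relative to $\prod_jQ_{g,j}$. All other labels have the same law under both parities. Relative entropy is at most chi-squared divergence and adds over groups. Each of the two laws thus has relative entropy at most $\sum_g\prod_j(6d^2N_{g,j})$ from the common product law.

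Now average over groups and types. A $k$-tuple of labels contributes to $\prod_jN_{g,j}$ only if its $2k$ systems are distinct and all lie in group $g$. This has probability at most $G^{-2k}$. The mean relative entropy is therefore at most $G(6d^2B/G^2)^k$.

If $B\le G^{2-1/k}/(100d^2)$, this is at most $0.0036$. By Pinsker's inequality, the two laws are then within total variation $0.1$. Averaging covers randomized designs. Hence $T_{\rm fix}\ge G^{2-1/k}/(100d^2)\ge c_\delta d^{-2}\kappa^{-2+\delta}$. □

## C HIDING A WIRING

Fix $\delta\in(0,1)$, and define the constants

$$b=\lceil10/\delta\rceil,\quad L=36b+8,\quad s=5(3L+1)^{\lceil1/\delta\rceil},\quad K=s^24^s,\quad R=2^{K-1}.$$

Let $m$ be a sufficiently large multiple of $R$, and put $q=m^{1-\delta}$.

### C.1 Expanding a frame

A *gadget* has $2R$ entrances and $2R$ exits, each indexed by $\{0,1\}^K$. We call these its *ports*. Known arcs lead from entrance $u$ to exit $u\oplus e_i$ for every coordinate $i$. The gadget also has $R$ sources and $R$ sinks, which lie on no known arc.

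The gadget's random *interior* consists of a key and three bijections. The key $j$ is uniform in $[K]$. Entrances with $u_j=0$ and exits with $u_j=1$ are *live*, and the other ports are *dead*. The only arcs between live ports are the $R$ disjoint arcs $u\to u\oplus e_j$, called *lanes*. Given the key, three independent uniform bijections number the lanes, wire the sources to the dead entrances, and wire the dead exits to the sinks.

Given a frame $F$ of size $m$, form $F^+$ by adding $L$ layers of $m/R$ gadgets each. Exits and sources join $X$, while entrances and sinks join $Y$. The new size is $(3L+1)m$.

Let $V_i$ be the set of $m$ pairs (gadget, lane number) in layer $i$. Put $V_0=X$ and $V_{L+1}=Y$, using the original sets. Given a wiring $\pi$ of $F$, draw bijections $\sigma_i:V_{i-1}\to V_i$ uniformly subject to

$$\sigma_{L+1}\circ\cdots\circ\sigma_1=\pi.$$

Draw all interiors independently. Each *entry* $\sigma_i(a)=a'$ gives a wire from the exit of lane $a$ to the entrance of lane $a'$, where elements of $V_0$ and $V_{L+1}$ stand for themselves. The $L+1$ wires leading from $x$ to $\pi(x)$ form a *route*. This defines a random wiring $\pi^+$ of $F^+$.

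A dead entrance is entered only from a source, and a dead exit leads only to a sink. None of these vertices lies on a cycle. Removing them leaves a subdivision of $F$ wired by $\pi$. Expansion therefore preserves acyclicity and families of vertex-disjoint cycles.

### C.2 Few routes are followed

**Lemma C.1 (Long runs).** *Fix $\pi$. Suppose an algorithm makes $Q\le q$ trace queries to $\pi^+$. Let $Z$ count the routes on which it reveals five consecutive wires. Then $\mathbb EZ\le5\,\mathbb EQ/s$.*

*Proof.* We may assume that no wire is queried twice. A query *touches* each gadget containing an end of the revealed wire, so there are at most $2Q$ touches. A revealed route wire *arrives* at the gadget containing its unqueried end, if there is one. The arrival is *late* if that gadget was touched earlier. A gadget is *crossed* if both wires of one of its lanes are revealed.

Let $A$ count late arrivals and $G$ count crossed gadgets. Let $G_0$ count crossed gadgets with no late arrival. A run of five wires contains three wires that join two crossed gadgets. Each of these arrives at a crossed gadget, either as its first touch or late. Hence

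$$3Z\le G+A\le G_0+2A. \tag{7}$$

*Bounding $G_0$.* At most $2Q/s$ gadgets are touched more than $s$ times. Now fix one gadget and all randomness except its interior. Whether it is ever touched is then determined.

Before a late arrival, each touch reveals one entry of one of its three bijections and has at most $2R$ possible outcomes. These outcomes determine the algorithm's behavior. Given the key, a specified sequence of $r<s$ outcomes with no crossing fixes $r$ distinct entries. Its probability is at most $(R-s)^{-r}\le(2/R)^r$.

Suppose the next touch crosses the gadget and is not a late arrival. It must query a port whose index differs from that of an earlier revealed port exactly in the key coordinate. For a given outcome sequence, at most $s$ keys allow this. Such a crossing thus occurs within $s$ touches with probability at most

$$\sum_{r<s}(2R)^r\,(2/R)^r\,\frac sK\le\frac{s4^s}K=\frac1s.$$

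At most $2Q$ gadgets are touched, so $\mathbb EG_0\le4\,\mathbb EQ/s$.

*Bounding $A$.* Fix the interiors. Generate the routes by giving them names in $[m]$, with independent uniform bijections from names to $V_0,V_1,\ldots,V_L$. A position in $V_0$ determines the position in $V_{L+1}$ through $\pi$, and we expose these two together. At each query to a route wire, expose the name at the queried position and then that name's position at the other end, unless they are already exposed.

Call the query an *accident* if a newly drawn name was seen before, or if a newly drawn position lies in a previously touched gadget. Each bijection has at most $q$ exposed values. The conditional probability of an accident is at most $(q+2Rq)/(m-q)\le6Rm^{-\delta}$. Let $A_0$ count accidents. Routes with an accident account for at most $(L+1)A_0$ late arrivals.

Consider a route with no accident. Its first revealed wire starts a segment. Every later query on it is made at an exposed position. Such a query either extends a segment, or starts at one end of the route after the opposite end has been reached. There are thus at most two segments, and if there are two, they contain opposite ends of the route.

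A late arrival on this route must reach a position that is already exposed. It therefore joins the two segments and completes the route. This happens at most once, and only on a route counted by $Z$. Hence $A\le Z+(L+1)A_0$.

Substitution in (7) gives $Z\le G_0+2(L+1)A_0$. Therefore

$$\mathbb EZ\le\{4/s+12(L+1)Rm^{-\delta}\}\,\mathbb EQ,$$

which proves the lemma for large $m$. □

### C.3 Short segments reveal little

**Lemma C.2 (Mixing).** *Consider a chain of $h\ge18b$ bijections between sets of size $\mu\in[m-q,m]$. Prescribe at most $q$ entries, no five of which form a consecutive path. Extend the bijections independently and uniformly. Then their composition equals any given bijection with probability at least $(1-2m^{-4})/\mu!$.*

*Proof.* First take a chain of length at least $9b$, with composition $\sigma$. Follow two starting elements $a$ and $a'$. An element is *free* at a step if the entry it uses is not prescribed.

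At the first step where both are free, exchange their images. Where such a step exists, this is a probability-preserving involution, and it changes $\sigma$ to $\sigma\circ(a\,a')$. The total variation distance between these two compositions is thus at most the probability that no such step exists.

In a block of nine steps, $a$ is free at one of the first five. After a free step, it fails to be free at the next step with conditional probability at most $q/(\mu-q)$. It is therefore free at five consecutive steps of the block, except with conditional probability at most $4q/(\mu-q)\le m^{-\delta/2}$. The element $a'$ is free at one of those five steps. All $b$ blocks fail with probability at most $m^{-5}$.

Every permutation $g$ is a product of fewer than $m$ transpositions, so $\sigma$ and $\sigma\circ g$ are within distance $m^{-4}$. Averaging over $g$ shows that $\sigma$ is within $m^{-4}$ of uniform.

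Now split the given chain into two parts, each of length at least $9b$. Their compositions are independent. Their probability functions are at least $(1-\epsilon_1(g))/\mu!$ and $(1-\epsilon_2(g))/\mu!$, where each $\epsilon_i$ takes values in $[0,1]$ and has uniform mean at most $m^{-4}$. Convolve them and use $(1-\epsilon_1)(1-\epsilon_2)\ge1-\epsilon_1-\epsilon_2$. □

**Lemma C.3 (Removing one expansion).** *Let $\mathcal A$ make at most $q$ trace queries on $F^+$. There is an algorithm $\mathcal B$ on $F$ that simulates $\mathcal A$ and makes at most one query for each simulated query. For every $\pi$, the output laws of $\mathcal B$ on $\pi$ and $\mathcal A$ on $\pi^+$ are within total variation $2m^{-3}$, and their query counts satisfy*

$$\mathbb EQ_{\mathcal B}\le(5/s)\,\mathbb EQ_{\mathcal A}+2m^{-2}.$$

*Proof.* The simulator draws the interiors itself. Each query of $\mathcal A$ then asks for at most one entry of the chain $(\sigma_i)$. Let $P_0$ be the law of independent uniform bijections, with no condition on their composition.

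The simulator records some complete routes and some other entries, which we call *loose*. It answers from this record when possible. Otherwise it draws the requested entry from $P_0$, conditionally on the record.

Loose entries are kept in paths of at most four entries. A new entry may create a path of between five and nine entries. In that case at least $18b$ steps of the chain lie on one side of the path, and the simulator selects such a side by a fixed rule. It then completes the route:

1. It extends the path to the end of the chain on the other side, drawing missing entries from the conditional law $P_0$.
2. It queries $\pi$ at that endpoint to learn the required opposite endpoint.
3. It draws the rest of the route from the conditional law $P_0$, further conditioned to reach that endpoint.

Completion absorbs whole loose paths, so the bound of four is restored. At most $q$ entries are ever loose.

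Put $\xi=2m^{-4}$. Suppose $k$ routes are already complete. Delete their elements and apply Lemma C.2 to the selected side. The event imposed in step 3 has conditional probability at least $(1-\xi)/(m-k)$. In particular, that step is well defined.

Fix the interiors and the coins of $\mathcal A$. Let $\omega$ be a possible history of the simulator, with $r$ completions. Write $P_0(\omega)$ for the probability that independent uniform bijections contain its recorded entries. Only step 3 departs from $P_0$, so

$$P_{\rm sim}(\omega)\le P_0(\omega)\,\frac{m!}{(m-r)!}\,(1-\xi)^{-r}.$$

Keep the same record in the real experiment, adding a whole route as soon as five consecutive entries on it have been requested. The history $\omega$ occurs exactly when the chain contains its entries. Its complete routes agree with $\pi$. Bayes' rule, and Lemma C.2 applied after deleting those routes, give

$$P_{\rm real}(\omega)=m!\,P_0(\omega)\,P_0\{\text{composition}=\pi\mid\omega\}\ge P_0(\omega)\,\frac{m!}{(m-r)!}\,(1-\xi).$$

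Thus $P_{\rm real}\ge(1-\xi)^{q+1}P_{\rm sim}$ pointwise, and the histories are within total variation $(q+1)\xi\le2m^{-3}$.

The simulator makes one query per completion. In the real experiment, the number of completions is the variable $Z$ of Lemma C.1. Both counts are at most $m$, so $\mathbb EQ_{\mathcal B}\le\mathbb EZ+2m^{-2}$. □

### C.4 Iterating the expansion

*Proof of Theorem 5.1.* Start with $X=X_1\sqcup X_2$ and $Y=Y_1\sqcup Y_2$, where each part has size $m/2$. The known arcs are a perfect matching from $Y_1$ to $X_1$.

Let $\pi_0$ map $X_1$ to $Y_2$ and $X_2$ to $Y_1$. This wiring is acyclic. Let $\pi_1$ invert the known matching on $X_1$ and map $X_2$ to $Y_2$. This wiring has $m/2$ disjoint cycles.

Expand $t$ times, where $t$ is least with $(s/5)^t\ge m$. The choice of $s$ gives $(3L+1)^{t-1}\le m^\delta$. The final size is therefore at most $C_1m^{1+\delta}$, with $C_1=3L+1$.

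Take an algorithm with at most $m^{1-\delta}$ queries on the final frame, and apply Lemma C.3 at each level. Every intermediate frame has size at least $m$, so its query cap is respected. The lemma holds for each fixed wiring and can be averaged over the earlier expansions. The errors decrease geometrically with the frame size.

We obtain an algorithm on the initial frame whose output law is within $4m^{-3}$ of the original one, under either $\pi_0$ or $\pi_1$. Its expected number of queries is at most

$$(5/s)^t\,m^{1-\delta}+4m^{-2}\le m^{-\delta}+4m^{-2}.$$

It behaves identically on $\pi_0$ and $\pi_1$ unless it makes a query. The two original output laws thus differ by $O(m^{-\delta})$. □

## D THE LOWER BOUND FOR ADAPTIVE POLICIES

### D.1 From trace queries to noisy comparisons

Given a wired frame of size $M\ge36$, build a population as follows. Each frame vertex has a known class of copies, and each known arc joins the corresponding classes completely. There are also systems called *connectors*. Each connector $z$ independently receives a hidden uniform wire $w_z=(x,y)$. All copies of $x$ beat $z$, and $z$ beats all copies of $y$. The remaining pairs are tied.

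Only comparisons between a connector $z$ and a copy of a frame vertex $u$ have unknown laws. Code their outcomes in the direction of the possible arc. They are Bernoulli$(1/2+d)$ if $u$ is an end of $w_z$, and fair otherwise.

**Lemma D.1 (Simulating labels).** *For every procedure using at most $B$ labels, there is a trace algorithm with the following property. For each wiring, it makes $O(d^2B/M)$ queries in expectation, and its output law is within total variation $O(d\sqrt B/M)$ of the procedure's output law averaged over the connectors' wires. The constants are absolute for $d\le1/4$.*

*Proof.* We first add disclosures to the real experiment, which the procedure ignores.

Let $\ell_z(u)$ be the likelihood ratio of the labels between $z$ and copies of $u$, for Bernoulli$(1/2+d)$ against fair labels. When it first leaves $[1/2,2]$, *check* whether $u$ is an end of $w_z$. If so, disclose $w_z$ and call $z$ *caught*. If not, freeze $\ell_z(u)$. After $k_0=\lfloor M/18\rfloor$ unsuccessful checks of $z$, disclose $w_z$ and call $z$ *retired*. All quantities attached to $z$ are frozen at disclosure. Each label multiplies a ratio by $1\pm2d$, so the ratios stay in $[1/4,3]$.

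A wire $w=(x,y)$ is *open* for $z$ until one of its ends is checked, and *closed* afterwards. Put $\ell_z(w)=\ell_z(x)\ell_z(y)\le9$, frozen when $w$ closes. For an uncaught connector, define

$$U_z=\frac1M\sum_{w\text{ open}}\ell_z(w),\qquad V_z=1-\frac1M\sum_{w\text{ closed}}\ell_z(w).$$

Open wires have weights in $[1/4,4]$, and at most $k_0$ wires are closed. Hence $U_z\ge1/5$ and $V_z\in[1/2,1]$.

*The simulator.* It supplies fair labels for each undisclosed connector. For each $z$, it draws a private index $J_z$ that takes each value in $[k_0]$ with probability $9/M$ and is infinite otherwise.

At check number $J_z$, it traces the checked vertex. If the resulting wire $w$ was open until this check, it catches $z$ with wire $w$ with probability $\ell_z(w)/9$. All other checks fail.

At retirement, it chooses an open wire with probability proportional to $\ell_z(w)$. Rejection sampling does this with at most $20$ expected traces. After a disclosure, it draws the labels of $z$ from their true laws for the disclosed wire.

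*Number of traces.* In the simulation, each label increases $\sum_{z,u}(\ell_z(u)-1)^2$ by at most $16d^2$ in conditional expectation. Each checked ratio contributes at least $1/4$ to this sum. The expected number of checks is thus at most $64d^2B$. Given the preceding labels and disclosures, a check causes a trace with probability $9/(MV_z)\le18/M$. Each retirement follows $k_0$ checks. The expected number of traces is therefore $O(d^2B/M)$.

*Accuracy.* In both experiments, the likelihood of a transcript relative to fair labels factors over connectors. Labels drawn after disclosure contribute the same factor in both. The remaining factors are as follows.

| Final state of $z$ | Real | Simulated |
|---|---|---|
| Caught with wire $w$ | $\ell_z(w)/M$ | $\ell_z(w)/M$ |
| Undisclosed | $U_z$ | $V_z$ |
| Retired with wire $w$ | $\ell_z(w)/M$ | $V_z\,\ell_z(w)/(MU_z)$ |

Thus $P_{\rm real}/P_{\rm sim}=\prod_{z\text{ uncaught}}U_z/V_z$.

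Let $\mathbb E_z$ refer to the simulation modified so that $z$ is never caught. A transcript in which $z$ is uncaught has simulated probability equal to $V_z$ times its probability under this modification. Under $\mathbb E_z$, the difference

$$\Delta_z=U_z-V_z=\frac1M\sum_w\ell_z(w)-1$$

is a martingale starting at zero. It changes only at labels involving $z$, and then by at most $8d/M$. Let $B_z$ count those labels. Using $-\log(1+x)\le-x+3x^2$ for $x\ge-4/5$, we obtain

$$\operatorname{KL}(P_{\rm sim}\|P_{\rm real})=\sum_z\mathbb E_z\Big[-V_z\log\Big(1+\frac{\Delta_z}{V_z}\Big)\Big]\le\sum_z\mathbb E_z\big[-\Delta_z+6\Delta_z^2\big]\le\frac{384d^2}{M^2}\sum_z\mathbb E_zB_z.$$

Since $V_z\ge1/2$, we have $\mathbb E_zB_z\le2\,\mathbb E_{\rm sim}B_z$. The relative entropy is therefore $O(d^2B/M^2)$, and Pinsker's inequality completes the proof. □

### D.2 Proof of the lower bound in (2)

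*Few near-ties.* Suppose $\eta\le\sqrt\kappa$, so that $\Gamma\le2d^{-2}/\kappa$. Start from a linear order. Divide it into $J=\lfloor1/(2\sqrt\kappa)\rfloor$ consecutive classes, each of size at least $\sqrt\kappa\,n$.

For each of the $\binom{J-1}2$ pairs of nonconsecutive classes, form an alternative by reversing all arcs between those two classes. Each alternative has no near-ties. Lemma B.1, applied with an intermediate class, shows that its distance is at least $\kappa$.

Under the linear order, some class pair receives at most $B/\binom{J-1}2$ labels in expectation. Reversing an arc contributes relative entropy at most $22d^2$ per label. By the chain rule, the transcript has relative entropy $O(d^2\kappa B)$ from that alternative. A successful valid procedure separates the two laws by more than $1/2$ in total variation. Hence $B=\Omega(d^{-2}/\kappa)$.

*Many near-ties.* Suppose $\eta>\sqrt\kappa$, and put $h=\eta/\kappa$. Then $\kappa^{-1/2}<h\le1/\kappa$ and $\Gamma\le2d^{-2}h^2$. Let $m$ be the largest multiple of $R$ with

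$$512\,C_1^2\,m^{1+2\delta}\le h.$$

This $m$ tends to infinity as $\kappa\to0$. Take the frame and wiring distributions of Theorem 5.1.

Apply the construction of Appendix D.1 to a group of $g=\lfloor\sqrt\eta\,n\rfloor$ systems. Note that $g\ge\sqrt\eta\,n/2\ge h/2$. Give each frame vertex $a=\lfloor g/(3M)\rfloor$ copies. The rest of the group, at least $aM$ systems, are connectors. Order all systems outside the group linearly below it. There are at most $g^2\le\eta n^2$ ordered near-ties.

Under the first wiring distribution, the environment is acyclic. Consider the second. For large $m$ we have $a\ge g/(4M)\ge m^\delta$. Every wire receives at least $a/2$ connectors, except with probability at most $Me^{-a/8}=o(1)$. On that event, Lemma B.1 applied to the $m/2$ disjoint cycles gives

$$\operatorname{fas}\ge\frac m2\Big(\frac a2\Big)^2\ge\frac{mg^2}{128M^2}\ge\frac{4g^2}h\ge\kappa n^2.$$

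A successful valid procedure thus reports with probability at most $1/10$ under the first distribution, and at least $2/3-o(1)$ under the second.

Suppose its budget satisfies $B\le c\,d^{-2}Mm^{1-\delta}$ for a small absolute constant $c$. Since $M\ge m$, the simulation error in Lemma D.1 is $O(m^{-\delta/2})$. Stop the simulator if it would exceed $m^{1-\delta}$ traces. By Markov's inequality, this happens with probability at most $1/10$ under either distribution. The stopped algorithm distinguishes the wirings with advantage at least $\frac23-\frac3{10}-o(1)$, which contradicts Theorem 5.1.

Consequently, for a constant $c'>0$ depending on $\delta$,

$$T_{\rm ad}\ge c\,d^{-2}m^{2-\delta}\ge c'd^{-2}h^{(2-\delta)/(1+2\delta)}\ge c'd^{-2}h^{2-5\delta}\ge\tfrac12c'\kappa^{5\delta}\,\Gamma.$$

Running this argument with $\delta/5$ in place of $\delta$ completes the proof of Theorem 3.1. □
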